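# SOURCE MEMORY AFTER CONVERGENCE IN NONCONVEX ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Initialization transfer starts a target-only fit at an estimate from a source population. Unlike pooling, it is expected to leave no source bias once the fit has converged near the target. We show that this expectation fails for gradient descent on the amplitude loss in noisy phase retrieval. With $p$ parameters, $n\gg p$ observations and intensity noise $\varepsilon$, the converged fit is shifted toward the source by $(2/\pi)\,\mathbb E(\varepsilon_+)\,p/n$ to first order. The formula requires the noise to tend to zero, and a polylogarithmic rate suffices. It depends on neither the step size nor the distance to the source. Wald intervals lose coverage once $p$ exceeds a noise-dependent multiple of $\sqrt n$, although the fit has zero gradient and a nearly identity Hessian. Intervals centered at the global minimizer remain valid. An explicit statistic of the fit and the target data recovers the source direction coordinatewise and removes the leading bias.

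## 1 INTRODUCTION

A nonconvex fit needs a starting value, and an estimate from a related population is a convenient choice. Anonymous (2027) calls this initialization transfer and contrasts it with pooling. For smooth criteria in fixed dimension, that paper shows that a start in the right region has no first-order effect on the completed fit. In phase retrieval, pooling order $\sqrt n$ source observations with $n$ target observations already lowers coverage. The paper's sparse recovery result uses the nonsmooth amplitude loss, but only without noise. We ask whether a fit of this loss to noisy data forgets its source when it is run to exact convergence.

Convergence theory for the amplitude loss gives exact recovery without noise and error bounds with noise (Zhang et al., 2017; Soltanolkotabi, 2019). These bounds do not distinguish nearby local minimizers. The sharp analysis of Chandrasekher, Pananjady and Thrampoulidis (2023) draws fresh observations at each step. Chen (2023) studies coverage lost by missing the correct basin. Biases of order $p/n$ also occur in two-step estimation (Cattaneo, Jansson and Ma, 2019), where they are unrelated to a start. The closest work concerns clustering. An observation pulls its own centroid toward itself, which gives Lloyd's algorithm extra fixed points (Telgarsky and Vattani, 2010; Slonim, Aharoni and Crammer, 2013). Lederman et al. (2026) show that this self-influence freezes almost every initial partition when the noise is large and the dimension far exceeds the sample size. Balanov and Bendory (2026) study initialization bias under weak signals. We consider the opposite regime, in which the signal is strong, $n\gg p$, and the fit is consistent. We know of no earlier formula for the bias that a start leaves after convergence in this regime.

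We obtain three results. First, we compute the displacement of the converged fit from the global minimizer. The formula also covers hard-assignment fitting of a symmetric mixture of two regressions.

Second, we derive the limiting coverage of Wald intervals. It has the same noncentral form as the pooling limit in Theorem 3 of Anonymous (2027). Here no source observation enters the criterion, and the dimension takes the role of the source sample size.

Third, we show that the source direction can be read from the completed fit and the target data. This remains possible when $n$ is any fixed large power of $p$, so that the bias is far below the standard error.

Section 2 gives the model, Sections 3 and 4 state the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Source Initialization and Amplitude Refinement

We observe $n$ independent pairs $(X_i,y_i)$ with $X_i\sim\mathsf N(0,I_p)$. The target signal $\theta$ has norm one, and $g_i=X_i^\top\theta$. The amplitude $y_i\ge0$ is a function of $g_i$, a scale $\sigma=\sigma_n$, and a noise variable $\eta_i$. The noise is independent of $X_i$ and has a fixed distribution.

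**Condition 1 (Amplitude noise).** *There are fixed functions $0\le A\le\zeta$ of $\eta$, with $\zeta$ sub-Gaussian and $\mathbb EA^2>0$, such that*
$$\big|y-|g|\big|\le\sigma\zeta,\qquad |y-\sigma A|\le|g|.$$

Thus $\sigma A$ is the amplitude observed at a zero projection. In noisy phase retrieval, $Y=g^2+\varepsilon$ and $y=(Y_+)^{1/2}$. If $\varepsilon=\sigma^2\eta$ with $\eta$ centered, nondegenerate and sub-exponential, Condition 1 holds with $A=(\eta_+)^{1/2}$ and $\zeta=|\eta|^{1/2}$. In a symmetric mixture of two regressions with Gaussian noise, the absolute response is $y=|g+\sigma\eta|$, and $A=\zeta=|\eta|$.

Let $X$ have rows $X_i^\top$ and put $\widehat\Sigma=X^\top X/n$. We write $\circ$ for the entrywise product and set $\operatorname{sgn}(0)=1$. For a fixed step size $\alpha\in(0,1)$, the amplitude criterion and its gradient updates are
$$F(u)=\frac1{2n}\sum_{i=1}^n\big(|X_i^\top u|-y_i\big)^2,\qquad u_{t+1}=u_t-\frac\alpha nX^\top(Xu_t-y\circ s_t),\qquad s_t=\operatorname{sgn}(Xu_t).\tag{1}$$
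This is update (4) of Anonymous (2027) with a damped step and no thresholding. Our benchmark $\widehat\theta$ is a global minimizer of $F$ with $\theta^\top\widehat\theta\ge0$, with ties broken uniformly at random.

**Condition 2 (Source start).** *The start $u_0$ is independent of the target sample. It equals $m\theta+qv$, where $v$ is a unit vector orthogonal to $\theta$ and $(m,q)$ converges in probability to a point of $(0,\infty)^2$.*

We call $v$ the source direction. After sign alignment, Condition 2 holds for any consistent estimate of a unit source signal at a fixed acute angle from $\theta$.

**Condition 3 (Growth).** *For a sufficiently large absolute constant $K$,*
$$\min\{1/\sigma,\ \sigma p,\ \sigma^2n/p\}\ge(\log n)^K.$$

For example, Condition 3 allows $\sigma=(\log n)^{-K}$ with $p\asymp n^\gamma$ for any $0<\gamma<1$. All limits are taken as $n\to\infty$.

## 3 Source Bias and Target Coverage

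To state the displacement of the completed fit, we define
$$\mu=\frac2\pi\,\sigma^2\,\mathbb E(A^2)\,\frac pn .$$
In noisy phase retrieval, $\mu=(2/\pi)\mathbb E(\varepsilon_+)p/n$. Let $\Psi$ be any set of at most $n$ unit vectors chosen independently of the target sample. It may contain $v$ and all coordinate vectors.

**Theorem 1.** *Assume Conditions 1–3. With probability tending to one, the iterates (1) converge to a point $\widehat u$ near which $F$ is quadratic, with zero gradient at $\widehat u$ and Hessian $\widehat\Sigma$. Moreover, $\|\widehat u-\theta\|\xrightarrow{\mathbb P}0$ and*
$$\max_{\psi\in\Psi}\big|\psi^\top(\widehat u-\widehat\theta-\mu v)\big|=o_{\mathbb P}(\mu).$$

Theorem 1 concerns the limit of the iterates, so further updates cannot remove the shift. A closer source or a smaller fixed step does not reduce it either. Because $\|\widehat\Sigma-I_p\|_{\rm op}\to0$ in probability, the fit passes a norm, gradient and Hessian check of the kind that Anonymous (2027) uses for the quartic loss.

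The reason for the shift is as follows. Let $z_i$ be the fitted projection of observation $i$ when its own sign has no effect on the fit. Assigning it the sign $s_i$ changes the projection to about $z_i+s_iy_ip/n$. If $|z_i|<y_ip/n$, both signs are self-consistent. There are order $\sigma p$ such observations. The iterates approach along $v$, so these observations first receive the sign of $X_i^\top v$, and almost all of them keep it. Summing $y_i|X_i^\top v|/n$ over them gives $\mu$.

For inference, consider a deterministic unit contrast $\psi$ with $\psi^\top\theta=0$. An example is a coefficient that is present in the source and absent from the target. Put
$$\omega=\mathbb E(y|g|),\qquad \tau^2=\mathbb E(y-\omega|g|)^2,\qquad \widehat\tau^2=2F(\widehat u).$$
The Wald interval centered at an estimate $u$ is $\mathcal I(u)=\psi^\top u\pm\widehat\tau\,(\chi^2_{1,1-\beta}/n)^{1/2}$. Let $G_{1,x}$ be the chi-square distribution function with one degree of freedom and noncentrality $x$.

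**Corollary 1.** *Assume Conditions 1–3, $\psi^\top v\xrightarrow{\mathbb P}c\ne0$, and $\sqrt n\,\mu/\tau\to\lambda\in[0,\infty]$. Then*
$$\mathbb P\{\psi^\top\theta\in\mathcal I(\widehat\theta)\}\to1-\beta,\qquad \mathbb P\{\psi^\top\theta\in\mathcal I(\widehat u)\}\to G_{1,c^2\lambda^2}(\chi^2_{1,1-\beta}),$$
*where the second limit is zero if $\lambda=\infty$.*

Corollary 1 attributes the coverage loss to the start, because the global minimizer of the same criterion has nominal coverage. In phase retrieval, $\tau^2\asymp\sigma^3$. The lower bound is in Lemma 2, and the upper bound follows from $(y-|g|)^2\le\min(|\varepsilon|,\varepsilon^2/g^2)$. The transition therefore occurs at $p\asymp(n/\sigma)^{1/2}$. In the regression mixture with standard normal $\eta$, we have $\tau/\sigma\to1$ and $\lambda=\lim(2/\pi)\sigma p/\sqrt n$.

## 4 Recovering and Removing the Source Direction

The observations that carry the bias can be found without knowing the source or the noise level. We define
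$$\widehat B=\{i:|X_i^\top\widehat u|<2y_ip/n\},\qquad \widehat m=\frac1n\sum_{i\in\widehat B}y_i\operatorname{sgn}(X_i^\top\widehat u)X_i .$$

**Theorem 2.** *Under Conditions 1–3,*
$$\max_{\psi\in\Psi}\big|\psi^\top(\widehat m/\mu-v)\big|\xrightarrow{\mathbb P}0 .$$
*Under the conditions of Corollary 1 with $\lambda<\infty$, $\mathbb P\{\psi^\top\theta\in\mathcal I(\widehat u-\widehat m)\}\to1-\beta$.*

Theorem 2 gives $\|\widehat m/\mu-v\|_\infty\to0$ in probability. If $v$ has $k$ nonzero entries, all bounded away from zero, the $k$ largest absolute entries of $\widehat m$ identify them with probability tending to one. Thus a fully converged fit to a much larger target sample can still disclose which features distinguished the source.

## 5 Discussion and Limitations

Keeping source observations out of the criterion does not always keep source bias out of the estimate. For the amplitude loss, the source selects among nearby local minimizers, and this selection has a systematic direction. Our results do not conflict with those of Anonymous (2027), whose inference concerns smooth criteria in fixed dimension.

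We assume a real Gaussian design, a step size below one, and noise that tends to zero. We do not prove a formula at a fixed noise level, where interactions among the ambiguous observations should change the constant. The expansions hold for prespecified contrasts and are not asserted in Euclidean norm. The correction in Theorem 2 is proved to restore coverage only for finite $\lambda$.

## REFERENCES

Anonymous (2027). Initialization transfer for nonconvex statistical estimation. Under review at ICLR 2027.

Balanov, A. and Bendory, T. (2026). A geometric analysis of initialization bias in spherical K-means in the weak signal regime. *arXiv:2609.02205*.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* **86**, 1095–1122.

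Chandrasekher, K. A., Pananjady, A. and Thrampoulidis, C. (2023). Sharp global convergence guarantees for iterative nonconvex optimization with random data. *Annals of Statistics* **51**, 179–210.

Chen, Y.-C. (2023). Statistical inference with local optima. *Journal of the American Statistical Association* **118**, 1940–1952.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* **1**, 317–366.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. *arXiv:2602.09936*.

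Slonim, N., Aharoni, E. and Crammer, K. (2013). Hartigan's K-means versus Lloyd's K-means: is it time for a change? *Proceedings of IJCAI*, 1677–1684.

Soltanolkotabi, M. (2019). Structured signal recovery from quadratic measurements: breaking sample complexity barriers via nonconvex optimization. *IEEE Transactions on Information Theory* **65**, 2374–2400.

Telgarsky, M. and Vattani, A. (2010). Hartigan's method: k-means clustering without Voronoi. *Proceedings of AISTATS*, 820–827.

Thouless, D. J., Anderson, P. W. and Palmer, R. G. (1977). Solution of 'Solvable model of a spin glass'. *Philosophical Magazine* **35**, 593–601.

Zhang, H., Zhou, Y., Liang, Y. and Chi, Y. (2017). A nonconvex approach for phase retrieval: reshaped Wirtinger flow and incremental algorithms. *Journal of Machine Learning Research* **18**(141), 1–35.

## SUPPLEMENTARY MATERIALS

Section B constructs a smoothed fit that does not depend on the source. It is analyzed by the leave-one-out method (El Karoui et al., 2013). Section C follows the iterates toward this fit and isolates each observation's effect on itself, an analogue of the reaction term of Thouless, Anderson and Palmer (1977). Section D identifies the final signs, and Section E proves the main results.

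## A Notation and Preliminary Bounds

By conditioning on the source and passing to subsequences, we treat $u_0$ and $\Psi$ as deterministic. Let $P=I_p-\theta\theta^\top$, $\xi=Xv$, $\rho=1-\alpha$ and $\ell=\log n$. Put
$$\kappa=\frac pn,\quad w=\sigma\kappa,\quad N=nw=\sigma p,\quad \Lambda=\min\{1/\sigma,\sigma p,\sigma^2/\kappa\}^{1/20},\quad b=\Lambda w,\quad d_*=\sqrt\sigma\,\Lambda^{-5}.$$
Then
$$\sigma\le\Lambda^{-20},\qquad N\ge\Lambda^{20},\qquad \sqrt\kappa\le\sigma\Lambda^{-10}=d_*^2,\qquad b\le\sigma\le d_*\Lambda^{-5},\qquad \mu\asymp\sigma w .$$

The symbols $\lesssim$ and $O$ hide constants that depend on $\alpha$, the noise law and the limit of $(m,q)$. The symbols $\preccurlyeq$ and $\widetilde O$ also hide a power of $\ell$ with an absolute exponent. We choose $K$ so that $\Lambda^{1/12}$ dominates all the finitely many hidden powers. A subscript $S\subset\{1,\dots,n\}$ selects rows or entries. Define $M(u)=\mathbb E\{y_1\operatorname{sgn}(X_1^\top u)X_1\}$.

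**Lemma 1.** *Statements (a)–(c) hold with probability $1-O(n^{-10})$, and (d) holds with probability tending to one.*

*(a) $\max_i(|g_i|+|\xi_i|+\zeta_i)\lesssim\sqrt\ell$, $\max_i\|X_i\|^2\le2p$, and $\|\widehat\Sigma-I\|_{\rm op}\lesssim\sqrt\kappa$.*

*(b) For every $S$, $\|X_SX_S^\top-pI\|_{\rm op}\preccurlyeq\sqrt{p|S|}+|S|$. Hence $\|X_S\|_{\rm op}^2\preccurlyeq p+|S|$.*

*(c) For all $\|u\|\ge1/2$ and $r>0$, $\#\{i:|X_i^\top u|\le r\}\preccurlyeq nr+p$.*

*(d) $\sup_{u\neq0}\|n^{-1}X^\top\{y\circ\operatorname{sgn}(Xu)\}-M(u)\|\preccurlyeq\sqrt\kappa$.*

*Proof.* For $k\le k'$, the singular values of a $k\times k'$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt{k'}$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Together with sub-Gaussian tails, this gives (a). Taking $x=C\sqrt{|S|\ell}$ and a union bound gives (b).

For a class of sets of VC dimension $V$, with probability $1-n^{-10}$ every empirical count is at most twice its mean plus $CV\ell$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Slabs have $V\lesssim p$, which gives (c).

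For (d), symmetrize and condition on the sample. There are at most $(n+1)^p$ sign patterns, and a $1/2$-net of the sphere has at most $5^p$ points. Each resulting Rademacher sum is sub-Gaussian with scale at most $\|X\|_{\rm op}\max_iy_i/n$. The expected supremum is therefore $O(\ell\sqrt\kappa)$, and Markov's inequality applies. □

**Rotational symmetry.** The law of the sample is unchanged when all $X_i$ are rotated by a map fixing $\theta$. If a statistic rotates with the sample, its projection by $P$ is spherically symmetric. For a statistic that also uses $u_0$, the same holds on $\{\theta,v\}^\perp$. For any such projection $U$, concentration on the sphere gives, with probability tending to one,
$$\max_{\psi\in\Psi\cup\{v\}}|\psi^\top U|\preccurlyeq\|U\|/\sqrt p .\tag{2}$$
If $\|U\|\preccurlyeq\sqrt\sigma\,b$, this bound is $\widetilde O(\sigma w\Lambda/\sqrt N)=o(\mu)$.

**Convergence.** For $s\in\{\pm1\}^n$, let $Q(u,s)=\|Xu-y\circ s\|^2/(2n)$, with minimizer $u(s)$. Then $F(u)=\min_sQ(u,s)$, and the minimum is attained at $s=\operatorname{sgn}(Xu)$. With $\delta_t=u_{t+1}-u_t$, Lemma 1(a) gives
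$$F(u_{t+1})\le Q(u_{t+1},s_t)\le F(u_t)-(1-C\sqrt\kappa)\frac{2-\alpha}{2\alpha}\|\delta_t\|^2 .\tag{3}$$
Thus $\delta_t=\alpha\widehat\Sigma\{u(s_t)-u_t\}\to0$. Since $u(s)$ takes finitely many values, $u(s_t)$ is eventually a constant $\widehat u$, and $u_t\to\widehat u$.

Almost surely, $X_i^\top u(s)\ne0$ for all $s$ and all $i$ with $y_i>0$. Indeed, given $(g,y)$, this quantity is a rational function of $XP$. It equals $y_is_i\neq0$ when the column space of $X$ contains the $i$th coordinate vector, so it is not identically zero. Hence $y\circ s_t$ is eventually constant, and $F=Q(\cdot,s_\infty)$ near $\widehat u$, where $s_\infty=\operatorname{sgn}(X\widehat u)$. This proves the first assertion of Theorem 1. We write $u_\infty=\widehat u$.

## B A Smoothed Reference Fit

Let $\operatorname{clip}(x)=\max\{-1,\min(1,x)\}$, and define
$$f_i(x)=\begin{cases}y_i\operatorname{clip}(x/b)-x,&|g_i|\le\sigma\ell^2,\\ y_i\operatorname{sgn}(g_i)-x,&|g_i|>\sigma\ell^2,\end{cases}\qquad T_J(u)=u+\frac1n\sum_{i\notin J}f_i(X_i^\top u)X_i,\qquad |J|\le2.$$
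Let $\bar\theta_J$ be the fixed point of $T_J$ in $\mathbb B=\{u:\|u-\theta\|\le1/2\}$ if there is exactly one, and $\theta$ otherwise. It is independent of the observations in $J$. Write $\bar\theta=\bar\theta_\emptyset$ and
$$z=X\bar\theta,\quad \widetilde y_i=y_i\operatorname{clip}(z_i/b),\quad \gamma_i=\big||z_i|-\kappa y_i\big|,\quad B=\{i:|z_i|<\kappa y_i\},\quad W=\{i:|z_i|\le b\}.$$

**Lemma 2.** *The following hold with probability tending to one.*

*(a) $X^\top(\widetilde y-z)=0$, and $y_i+|g_i|\le2|z_i|+C\sigma\ell$ for all $i$. In particular, $B\subset W$.*

*(b) $\#\{i:|z_i|\le r\}\preccurlyeq nr$ for all $r\ge w$. For $x\in\{\Lambda^{-1/4},\Lambda^{-1/12}\}$,*
$$\#\{i:\gamma_i\le xw\}+\#\{i\in B:|\xi_i|\le x\}\preccurlyeq xN .$$

*(c) $n^{-1}\sum_{i\in B}y_i|\xi_i|=\mu\{1+o_{\mathbb P}(1)\}$.*

*(d) $|\omega-1|\lesssim\sigma$, $\sigma^3\lesssim\tau^2\lesssim\sigma^2$, and $2F(\omega\theta)=\tau^2\{1+o_{\mathbb P}(1)\}$. Both $\|\bar\theta-\omega\theta\|$ and $\|P\bar\theta\|$ equal $\tau\sqrt\kappa\{1+o_{\mathbb P}(1)\}$.*

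*Proof. Step 1: Contraction.* The bounds in Steps 1 and 2 hold for all $J$ on an event $\mathcal E$ of probability $1-O(n^{-8})$. The map $T_J$ is continuous and piecewise affine. By Lemma 1(a)–(c), its Jacobian on $\mathbb B$ has norm
$$\preccurlyeq\sqrt\kappa+\frac{\sigma(p+nb)}{nb}\lesssim\Lambda^{-1}.$$
Also $|f_i(g_i)|\lesssim\sigma\sqrt\ell$, so $\|T_J(\theta)-\theta\|\lesssim\sigma\sqrt\ell$. Hence $T_J$ has a unique fixed point in $\mathbb B$, and $\|\bar\theta_J-T_J(\theta)\|\preccurlyeq\sigma/\Lambda$. Given $(g,y)$, the vector $PT_J(\theta)$ is centered Gaussian, and its norm is $\preccurlyeq\sigma\sqrt\kappa$. Therefore
$$\|\bar\theta_J-\theta\|\lesssim\sigma\sqrt\ell,\qquad\|P\bar\theta_J\|\preccurlyeq\sigma/\Lambda .\tag{4}$$

*Step 2: Leaving observations out.* For $i\in J$, put $z_i^J=X_i^\top\bar\theta_J$. Independence and (4) give $|z_i^J-g_i|\lesssim\sigma\ell$ and $|X_i^\top P\bar\theta_J|\preccurlyeq\sigma/\Lambda$. Subtract the two fixed-point equations and use the contraction of either $T_J$ or $T_\emptyset$. This gives
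$$|z_i-z_i^J|\le4\kappa\min\Big\{\sum_{j\in J}|f_j(z_j)|,\ \sum_{j\in J}|f_j(z_j^J)|\Big\}.\tag{5}$$
The second sum is $O(\sigma\ell^2)$. Thus $|z_i-z_i^J|\preccurlyeq w$ and $|z_i-g_i|\lesssim\sigma\ell$. If $|g_i|>\sigma\ell^2$, it follows that $\operatorname{clip}(z_i/b)=\operatorname{sgn}(g_i)$. This proves (a).

Suppose that $|z_j|\preccurlyeq w$ for all $j\in J$, or that $|z_j^J|\preccurlyeq w$ for all $j\in J$. Then $|g_j|\le\sigma\ell^2$, and the corresponding sum in (5) is $\preccurlyeq\sigma/\Lambda$. The identity $z_j^J=(\theta^\top\bar\theta_J)g_j+X_j^\top P\bar\theta_J$ also gives $|g_j|\preccurlyeq\sigma/\Lambda$. By Condition 1, for $j\in J$,
$$|y_j-\sigma A_j|\preccurlyeq\sigma/\Lambda,\qquad\big|(|z_j|-\kappa y_j)-(|z_j^J|-wA_j)\big|\le w\Lambda^{-1/2}.\tag{6}$$
By (a), $|z_j|\preccurlyeq w$ whenever $j\in B$ or $\gamma_j\le w$.

*Step 3: Counts.* Given $\bar\theta_J$, the triples $(z_j^J,\xi_j,A_j)$, $j\in J$, are independent. In each triple, the first two entries have a bounded Gaussian density and are independent of the third. Take $J=\{i\}$. Step 2 bounds the expectations on $\mathcal E$ of the counts in (b) by $\widetilde O(nr)$ and $O(xN)$. Markov's inequality, applied to $O(\ell)$ dyadic values of $r$ and the two values of $x$, proves (b).

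Uniformly over $\|u-\theta\|\lesssim\sigma\sqrt\ell$, dominated convergence gives
$$\frac1w\,\mathbb E\big[A_1|\xi_1|\,\mathbf 1\{|X_1^\top u|<w(A_1\pm\Lambda^{-1/2})\}\big]\to\sqrt{\frac2\pi}\cdot\frac{2\,\mathbb EA^2}{\sqrt{2\pi}}=\frac2\pi\mathbb EA^2=:c_0 .$$
Let $Z=\mathbf 1_{\mathcal E}\sum_{i\in B}A_i|\xi_i|$. Applying (6) with $|J|=1$ gives $\mathbb EZ\ge\{1-o(1)\}c_0N$, where the contribution of $\mathcal E^c$ is negligible by Cauchy–Schwarz. Applying it with $|J|=2$ to the off-diagonal terms gives $\mathbb EZ^2\le\{1+o(1)\}c_0^2N^2+O(N)$. Hence $Z/N\to c_0$ in probability. The first bound in (6) and $|B|\preccurlyeq N$ now prove (c).

*Step 4: Sampling error.* Condition 1 gives $|\omega-1|\lesssim\sigma$ and $\mathbb E(y-\omega|g|)^4\lesssim\sigma^4$. Choose $a_0>0$ with $\mathbb P(A\ge a_0)>0$. On $\{A\ge a_0,\ |g|\le a_0\sigma/6\}$ we have $y-\omega|g|\ge a_0\sigma/2$, so $\tau^2\gtrsim\sigma^3$. The ratio $2F(\omega\theta)/\tau^2$ has mean one and variance $O\{1/(n\sigma^2)\}=o(1)$.

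We have $f_i(\omega g_i)=(y_i-\omega|g_i|)\operatorname{sgn}(g_i)$ unless $|g_i|\le2b$. Since $\mathbb E\{(y-\omega|g|)|g|\}=0$,
$$\frac1n\sum_if_i(\omega g_i)^2=2F(\omega\theta)+O_{\mathbb P}(\sigma^2b),\qquad\frac1n\sum_if_i(\omega g_i)g_i=O_{\mathbb P}\Big(\frac\sigma{\sqrt n}+\sigma b^2\Big).$$
The first average is $\tau^2\{1+o_{\mathbb P}(1)\}$, and the second is $o_{\mathbb P}(\tau\sqrt\kappa)$. Thus $T_\emptyset(\omega\theta)-\omega\theta$ has a negligible component along $\theta$. Its conditionally Gaussian orthogonal component has norm $\tau\sqrt\kappa\{1+o_{\mathbb P}(1)\}$. The contraction bound $\|\bar\theta-T_\emptyset(\omega\theta)\|\preccurlyeq\|\bar\theta-\omega\theta\|/\Lambda$ proves (d). □

From now on, we work on the events of Lemmas 1 and 2, with $n$ large.

## C The Path from the Source

For $h\in\mathbb R^p$, define
$$a(h)=y\circ\operatorname{sgn}(z+Xh)-\widetilde y,\qquad D(h)=W\cup\{i:|z_i|\le2|X_i^\top h|\}.$$
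The vector $a(h)$ is supported on $D(h)$, and $|a_i(h)|\le2y_i$. Put $h_t=u_t-\bar\theta$, $a_t=a(h_t)$ and $D_t=D(h_t)$. By Lemma 2(a),
$$h_{t+1}=\rho h_t-\alpha(\widehat\Sigma-I)h_t+\alpha X^\top a_t/n .\tag{7}$$
Both $\widehat u$ and $\widehat\theta$ minimize $Q(\cdot,s)$ for their own signs. Hence both $h=\widehat u-\bar\theta$ and $h=\widehat\theta-\bar\theta$ satisfy
$$\widehat\Sigma h=X^\top a(h)/n.\tag{8}$$

**Lemma 3.** *Let $r\ge b$ and $h=h'+e$, where $h'\in\operatorname{span}(\theta,v)$, $\|h'\|\lesssim r$ and $\|e\|\le r$. Then $D=D(h)$ satisfies*
$$|D|\preccurlyeq nr+p\|e\|^2/r^2,\qquad\|y_D\|+\|g_D\|\preccurlyeq\sigma\sqrt{|D|}+r\sqrt{p+|D|}.\tag{9}$$
*If also $\|e\|\le\sqrt\sigma\,r$ and $r\lesssim d_*$, then*
$$|D|\preccurlyeq nr,\qquad\|y_D\|+\|g_D\|\preccurlyeq(\sigma+r)\sqrt{nr},\qquad\|X^\top a(h)\|/n\preccurlyeq\Lambda^{-1/2}\sqrt\sigma\,r.\tag{10}$$

*Proof.* Let $S=\{i:|X_i^\top e|>Lr\}$. Lemma 1(b) gives $|S|L^2r^2\preccurlyeq(p+|S|)\|e\|^2$. If $L$ is a large enough power of $\ell$, then $|S|\preccurlyeq p\|e\|^2/r^2$. Every $i\in D\setminus S$ has $|z_i|\preccurlyeq r$, so Lemma 2(b) bounds $|D|$. On $D$, Lemma 2(a) gives $y_i+|g_i|\preccurlyeq\sigma+|X_i^\top h|$, which proves (9).

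The first two bounds in (10) follow from $\sigma p\le nr$ and $\sqrt{\kappa r}\le\sigma+r$. They imply $\|X^\top a(h)\|/n\preccurlyeq(\sigma+r)(\sqrt{\kappa r}+r)$. Here $\sigma\sqrt{\kappa r}=\sqrt\sigma\,r\sqrt{w/r}\le\Lambda^{-1/2}\sqrt\sigma\,r$, and the other terms are $O(d_*r)$. □

**Lemma 4.** $\|\widehat\theta-\bar\theta\|\le\sqrt\sigma\,b$.

*Proof.* We have $F(\widehat\theta)\le F(\theta)\preccurlyeq\sigma^2$, so $\widehat\theta$ is bounded. On bounded sets, Lemma 1 gives $2F(u)=\mathbb E(|X_1^\top u|-|g_1|)^2+\widetilde O(\sigma)$. For standard normal variables with correlation $x\in[0,1]$, the mean absolute product is $(2/\pi)(x\arcsin x+\sqrt{1-x^2})$. By convexity, it is at most $1-(1-2/\pi)(1-x)$. Hence the expectation above is at least $(1-2/\pi)\|u-\theta\|^2$ when $\theta^\top u\ge0$. Thus $h=\widehat\theta-\bar\theta$ satisfies $\|h\|\preccurlyeq\sqrt\sigma$.

If $\|h\|\ge b$, use (8) and (9) with $h'=0$ and $r=\|h\|$. They give $r\preccurlyeq(\kappa+r)(\sigma+r)\preccurlyeq r/\Lambda$, a contradiction. If $\sqrt\sigma\,b\le\|h\|<b$, use (10) with $r=\|h\|/\sqrt\sigma\le d_*$. It gives $\|h\|\preccurlyeq\Lambda^{-1/2}\|h\|$, again a contradiction. □

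Let $t_0$ be the first $t$ with $\rho^t\le d_*$. For $t\ge t_0$, define
$$d_t=\|Pu_{t_0}\|\rho^{t-t_0},\qquad\bar a_t=\alpha\sum_{j=t_0}^{t-1}\rho^{t-1-j}a_j ,$$
with $d_\infty=0$ and $\bar a_\infty=a_\infty$. The next lemma shows that, late in the path, most small projections respond only to the source direction and to their own past signs.

**Lemma 5.** *We have $d_{t_0}\asymp d_*$ and $\|\widehat u-\bar\theta\|\le\sqrt\sigma\,b$. Uniformly over $t\le\infty$ with $d_t\le b$,*
$$|D_t|\preccurlyeq\Lambda N,\qquad\|y_{D_t}\|+\|g_{D_t}\|\preccurlyeq\sigma\sqrt{\Lambda N},\tag{11}$$
$$Xu_t=z+d_t\xi+\kappa\bar a_t+R_t,\qquad\|(R_t)_{D_t}\|\preccurlyeq\Lambda^{-4}w\sqrt N.\tag{12}$$
*If $d_t\le w$, then also*
$$\|y_{D_t\setminus W}\|\preccurlyeq\Lambda^{-5}\sigma\sqrt N.\tag{13}$$

*Proof. Step 1: The path up to $t_0$.* Let $M_0$ be $M$ with $|g_1|$ in place of $y_1$, so that $\|M-M_0\|\lesssim\sigma$. If $u$ makes an angle $\varphi\in(0,\pi/2)$ with $\theta$, integration in their plane gives
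$$M_0(u)=\Big(1-\frac{2\varphi}\pi\Big)\theta+\frac{2\sin\varphi}\pi\frac u{\|u\|}=\theta+O(\varphi^2).$$
The map $u\mapsto u^+=\rho u+\alpha M_0(u)$ has bounded orbits. It multiplies $\tan\varphi$ by $1-\alpha(1-2\varphi/\pi)/(\theta^\top u^+)\in(0,1)$. Its orbit from any start with $m,q>0$ therefore converges to $\theta$.

By Lemma 1, $u_{t+1}=\rho u_t+\alpha M(u_t)+\widetilde O(\sqrt\kappa)$ while $u_t$ is bounded. By continuity, $x_t=\|u_t-\theta\|$ falls below any prescribed constant after a bounded number of steps. Thereafter $x_{t+1}\le(\rho+Cx_t)x_t+C\sigma$. This first gives $x_t\lesssim\{(1+\rho)/2\}^t+\sigma$, and hence $\sum_{t\le t_0}x_t\lesssim1$. The same recursion then gives $x_t\lesssim\rho^t+\sigma$ for $t\le t_0$.

The vector $M(u)$ lies in $\operatorname{span}(\theta,u)$, and its component along $Pu/\|Pu\|$ is at least $-C\sigma$. Hence $\|Pu_t\|\ge q\rho^t-C\sigma\gtrsim\rho^t$ for $t\le t_0$. Step $t$ turns $Pu_t$ by an angle $\widetilde O(\sqrt\kappa\rho^{-t})$, so the total angle is $\widetilde O(\sqrt\kappa/d_*)$. With Lemma 2(d), this yields $d_{t_0}\asymp d_*$ and
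$$h_{t_0}=d_{t_0}(v+c'\theta)+e_{t_0},\qquad|c'|\lesssim1,\qquad\|e_{t_0}\|\preccurlyeq\sqrt\kappa\le d_*^2.$$

*Step 2: The path after $t_0$.* Put $e_t=h_t-d_t(v+c'\theta)$ and $r_t=d_t+b$. By (7),
$$e_t=X^\top\bar a_t/n+e_t',\qquad e_t'=\rho^{t-t_0}e_{t_0}-\alpha\sum_{j=t_0}^{t-1}\rho^{t-1-j}(\widehat\Sigma-I)h_j .$$
Since $b\ge1/n$, we have $\sum_{j=t_0}^{t-1}\rho^{t-1-j}r_j\lesssim(t-t_0)d_t+b\lesssim\ell r_t$. Suppose that $\|e_j\|\le\sqrt\sigma\,r_j$ for $t_0\le j<t$. Then $\|e_t'\|\preccurlyeq d_*r_t$, and (10) gives $\|X^\top\bar a_t\|/n\preccurlyeq\Lambda^{-1/2}\sqrt\sigma\,r_t$. Thus $\|e_t\|\le\sqrt\sigma\,r_t$. By induction and a limit, this holds for all $t_0\le t\le\infty$. It gives the bound on $\widehat u-\bar\theta$, and (10) gives (11).

*Step 3: Individual projections.* The remainder in (12) is
$$R_t=(XX^\top-pI)\bar a_t/n+Xe_t'+c'd_tg.$$
Fix $S$ with $|S|\preccurlyeq nb$. The block of $XX^\top-pI$ with rows $S$ and columns $D_j$ has norm $\preccurlyeq\sqrt{pnr_j}$. If $nr_j\le p$, this follows from Lemma 1(b) for $S\cup D_j$. Otherwise it follows from the bound $\|X_S\|_{\rm op}\|X_{D_j}\|_{\rm op}+p$.

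By (10), $\|a_j\|\preccurlyeq d_*\sqrt{nr_j}$. The first two terms of $R_t$ therefore have norm $\preccurlyeq\sqrt p\,d_*r_t$ on $S$, including at $t=\infty$. For $d_t\le b$, this is $\widetilde O(\Lambda^{-4}w\sqrt N)$. On $S=D_t$, the last term has norm $\preccurlyeq b\sigma\sqrt{\Lambda N}$, which is smaller. This proves (12).

Finally, let $d_t\le w$ and $i\in D_t\setminus W$. Then $|z_i|/2\le d_t|\xi_i|+2\kappa y_i+|R_{t,i}|$. The first two terms are $o(|z_i|)$ because $|z_i|>b$, so $|z_i|\le4|R_{t,i}|$. Lemma 2(a) gives $y_i\preccurlyeq\sigma|z_i|/b$, and (13) follows from (12). □

## D The Final Signs

Define the predicted signs and their errors by
$$s_i^*=\begin{cases}\operatorname{sgn}(\xi_i),&i\in B,\\ \operatorname{sgn}(z_i),&i\notin B,\end{cases}\qquad\Delta_t=y\circ(s_t-s^*).$$
The vector $\Delta_t$ is supported on $D_t$. Lemma 5 controls the signs over any polylogarithmic number of steps. Errors could still accumulate over infinite time, and we exclude this by accounting for the decrease of $F$.

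**Lemma 6.** $\|\Delta_\infty\|_1\preccurlyeq\Lambda^{-1/12}\sigma N$.

*Proof. Step 1: A finite time interval.* For $i\in W$, we have $y_i\preccurlyeq\sigma$ and $\kappa|\widetilde y_i|\preccurlyeq|z_i|/\Lambda\preccurlyeq(\gamma_i+w)/\Lambda$. Put $\bar s_t=\alpha\sum_{j=t_0}^{t-1}\rho^{t-1-j}s_j\in[-1,1]^n$. Then (12) reads
$$X_i^\top u_t=z_i+d_t\xi_i+\kappa y_i\bar s_{t,i}+R_{t,i}+\widetilde O\{(\gamma_i+w)/\Lambda\},\qquad i\in W.\tag{14}$$
Let $t_1$ and $t_2$ be the first times at which $d_t\le b$ and $d_t\le w/\Lambda$, and let $t_3=t_2+\lceil\ell^2\rceil$. Call $i\in W$ exceptional if at least one of the following holds:

- $\gamma_i\le w\Lambda^{-1/4}$;
- $i\in B$ and $|\xi_i|\le\Lambda^{-1/4}$;
- $|R_{t,i}|>w/\Lambda$ for some $t\in[t_1,t_3]$.

By Lemma 2(b) and (12), there are $\preccurlyeq N\Lambda^{-1/4}$ exceptional indices. Let $i\in W$ be any other index.

If $i\notin B$ and $t\in[t_2,t_3]$, then (14) gives $s_i^*X_i^\top u_t\ge\gamma_i-\widetilde O\{(\gamma_i+w)/\Lambda\}>0$.

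If $i\in B$, every term in (14) except $d_t\xi_i$ is $\widetilde O(w)$. Hence $s_{t,i}=s_i^*$ from time $t_1$ until $d_t$ falls below $w\Lambda^{1/3}$. Since $d_{t_1}\ge\rho b$, at that time $s_i^*\bar s_{t,i}\ge1-C\Lambda^{-2/3}$. Whenever this inequality holds and $t\le t_3$, (14) and $s_i^*\xi_i\ge0$ give $s_i^*X_i^\top u_t\ge\gamma_i-\widetilde O(w\Lambda^{-2/3})>0$. The sign is then $s_i^*$, so the inequality also holds at the next step.

Together with (13), these two cases give $\|\Delta_t\|^2\preccurlyeq\sigma^2N\Lambda^{-1/4}$ for $t\in[t_2,t_3]$. Put $u^*=u(s^*)$, $k_t=u_t-u^*$ and $U=\sigma w^2=p\sigma^2N/n^2$. The recursion $k_{t+1}=(I-\alpha\widehat\Sigma)k_t+\alpha X^\top\Delta_t/n$ contracts, and $\|k_{t_2}\|\lesssim1$. Lemma 1(b) and (11) therefore give
$$\|k_{t_3}\|^2\preccurlyeq U\Lambda^{-1/4}.\tag{15}$$

*Step 2: The available decrease.* Write $\Delta=\Delta_\infty$ and $V=p\|\Delta\|^2/n^2$. By (11), $V\preccurlyeq\Lambda U$. For sets with $|S|\preccurlyeq\Lambda N$, Lemma 1(b) gives
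$$\|X_SX_S^\top-pI\|_{\rm op}\preccurlyeq\Lambda^{-9}p.\tag{16}$$
We have $Q(u(s),s)=\|y\|^2/(2n)-u(s)^\top\widehat\Sigma u(s)/2$. Also $k_\infty=\widehat\Sigma^{-1}X^\top\Delta/n$ and $\Delta_i=-|\Delta_i|s_i^*$. Consequently,
$$F(\widehat u)=Q(u^*,s^*)+H-\tfrac12k_\infty^\top\widehat\Sigma k_\infty,\qquad H=\frac1n\sum_i|\Delta_i|\,s_i^*X_i^\top u^*.$$
Since $F(u_{t_3})\le Q(u_{t_3},s^*)\le Q(u^*,s^*)+\|k_{t_3}\|^2$, (16) yields
$$F(u_{t_3})-F(\widehat u)\le V/2-H+\|k_{t_3}\|^2+\widetilde O(\Lambda^{-9}V).\tag{17}$$

*Step 3: The decrease caused by sign changes.* Put $j_{t_3}=\Delta_{t_3}$, and put $j_t=\Delta_t-\Delta_{t-1}$ for $t>t_3$. Only finitely many $j_t$ are nonzero. Define
$$\bar\Delta_{t_3}=0,\qquad\bar\Delta_{t+1}=\rho\bar\Delta_t+\alpha\Delta_t,\qquad\pi_t=\bar\Delta_{t+1}-\bar\Delta_t=\alpha\sum_{l=t_3}^t\rho^{t-l}j_l .$$
For a sequence of vectors, write $\|x\|_*^2=\sum_{t\ge t_3}\|x_t\|^2$. Since $\alpha j_t=\pi_t-\rho\pi_{t-1}$, with $\pi_{t_3-1}=0$, we have $\|j\|_*\lesssim\|\pi\|_*$. Apply (16) to each pair $j_l,j_{l'}$ and use Young's convolution inequality. This gives $\|X^\top\pi\|_*^2=p\|\pi\|_*^2\{1+\widetilde O(\Lambda^{-9})\}$.

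We claim that
$$\|\pi\|_*^2\ge\frac{\alpha}{2-\alpha}\|\Delta\|^2 .$$
Fix $i$ with $\Delta_i\ne0$. Then $\Delta_{t,i}\in\{0,\Delta_i\}$, and $(\Delta_i-\bar\Delta_{t,i})^2$ moves from $\Delta_i^2$ to zero. It does not decrease at a step with $\Delta_{t,i}=0$. At a step with $\Delta_{t,i}=\Delta_i$, it decreases by exactly $\pi_{t,i}^2(2-\alpha)/\alpha$. Summing over $t$ and $i$ proves the claim.

The increments satisfy $\delta_{t_3}=\alpha X^\top j_{t_3}/n-\alpha\widehat\Sigma k_{t_3}$ and, for $t>t_3$,
$$\delta_t=\rho\delta_{t-1}+\alpha X^\top j_t/n-\alpha(\widehat\Sigma-I)\delta_{t-1}.$$
Thus $\|\delta-X^\top\pi/n\|_*\lesssim\sqrt\kappa\|\delta\|_*+\|k_{t_3}\|$. Summing (3) and using the claim gives
$$F(u_{t_3})-F(\widehat u)\ge V/2-\widetilde O\big(\Lambda^{-9}V+\|k_{t_3}\|\sqrt V\big).$$
The term $V/2$ cancels the same term in (17). With (15),
$$H/U\preccurlyeq\Lambda^{-1/4}+\Lambda^{-1/8}\sqrt{V/U}.\tag{18}$$

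*Step 4: Few observations have small margins.* The vector $a^*=y\circ s^*-\widetilde y$ is supported on $W$, and $u^*=\bar\theta+\widehat\Sigma^{-1}X^\top a^*/n$. By (11) and (16), $Xu^*-z-\kappa a^*$ has norm $\preccurlyeq\Lambda^{-8}w\sqrt N$ on $D_\infty$. Since $nU=\sigma wN$, replacing $Xu^*$ by $z+\kappa a^*$ changes $H$ by $\widetilde O(\Lambda^{-7}U)$.

For $i\notin W$, $s_i^*(z_i+\kappa a_i^*)=|z_i|\ge0$. For $i\in W$,
$$s_i^*(z_i+\kappa a_i^*)\ge\gamma_i-\kappa|\widetilde y_i|\ge\gamma_i/2-\widetilde O(w/\Lambda).$$
Put $L=\sum_{i\in W}|\Delta_i|/(\sigma N)$ and $x=\Lambda^{-1/12}$. By Lemma 2(b), indices with $\gamma_i\le xw$ contribute $\widetilde O(x)$ to $L$. Hence $H/U\ge xL/4-\widetilde O(x^2)$. By (13), $V/U=\|\Delta\|^2/(\sigma^2N)\preccurlyeq L+\Lambda^{-10}$. Now (18) gives
$$xL\preccurlyeq x^2+x^{3/2}\sqrt L,$$
so $L\preccurlyeq x$. Outside $W$, (11), (13) and Cauchy–Schwarz bound $\sum_i|\Delta_i|$ by $\widetilde O(\Lambda^{-4}\sigma N)$. □

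## E Proofs of the Main Results

### E.1 Proof of Theorem 1

Convergence was proved in Section A, and consistency follows from Lemmas 2(d) and 5. Let $h$ be $\widehat u-\bar\theta$ or $\widehat\theta-\bar\theta$. Lemmas 4 and 5 give $\|h\|\le\sqrt\sigma\,b$, so $\|(\widehat\Sigma-I)h\|=o(\mu)$. By (8) and (10) with $r=b$,
$$|\theta^\top h|\le|g^\top a(h)|/n+o(\mu)=\widetilde O(\sigma^2b)+o(\mu)=o(\mu).$$
Bound (2) applies to $P(\widehat\theta-\bar\theta)$ and to the projection of $\widehat u-\bar\theta$ on $\{\theta,v\}^\perp$. It remains to evaluate $v^\top(\widehat u-\bar\theta)=\xi^\top a_\infty/n+o(\mu)$.

Write
$$a_\infty=y\circ\operatorname{sgn}(\xi)\circ\mathbf 1_B+a^0+\Delta_\infty,\qquad a^0=y\circ\operatorname{sgn}(z)\circ\mathbf 1_{B^c}-\widetilde y .$$
The first term contributes $\mu\{1+o_{\mathbb P}(1)\}$ by Lemma 2(c). The vector $a^0$ is supported on $W$ and does not depend on the source. Thus $X^\top a^0/n$ rotates with the sample, and its norm is $\preccurlyeq\sqrt\sigma\,b$ by (11). Its contribution is $o_{\mathbb P}(\mu)$ by (2). The last term contributes $\widetilde O(\Lambda^{-1/12}\sigma w)=o(\mu)$ by Lemma 6. □

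### E.2 Proof of Corollary 1

Lemma 2(d) and the spherical symmetry of $P\bar\theta$ give $\sqrt n\,\psi^\top\bar\theta/\tau\Rightarrow\mathsf N(0,1)$. By (2) and Lemma 4,
$$\sqrt n\,|\psi^\top(\widehat\theta-\bar\theta)|\preccurlyeq\sigma^{3/2}\Lambda\sqrt\kappa\lesssim\tau\Lambda^{-9},$$
so the same limit holds for $\widehat\theta$. The function $\sqrt{2F}$ is Lipschitz with constant $\|X\|_{\rm op}/\sqrt n\le2$, and $\|\widehat u-\omega\theta\|=o_{\mathbb P}(\tau)$. Hence $\widehat\tau/\tau\to1$ in probability. Theorem 1 gives
$$\frac{\sqrt n\,\psi^\top\widehat u}\tau=\frac{\sqrt n\,\psi^\top\widehat\theta}\tau+\frac{\sqrt n\,\mu}\tau\{c+o_{\mathbb P}(1)\}.$$
Both coverage limits follow. □

### E.3 Proof of Theorem 2

If $i\notin D_\infty$, then $|X_i^\top\widehat u|\ge|z_i|/2>2\kappa y_i$. Thus $\widehat B\subset D_\infty$. Consider $i\in W$ with $y_i>0$, $\Delta_{\infty,i}=0$, $\gamma_i>w\Lambda^{-1/4}$ and $|R_{\infty,i}|\le w/\Lambda$. Equation (14) at $t=\infty$ gives
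$$|X_i^\top\widehat u|=s_i^*z_i+\kappa y_i+o(\gamma_i).$$
The sum $s_i^*z_i+\kappa y_i$ is at most $2\kappa y_i-\gamma_i$ for $i\in B$, and it equals $2\kappa y_i+\gamma_i$ for $i\notin B$. Hence $\widehat B$ and $B$ agree on these indices. Lemma 2(b), (11)–(13) and Lemma 6 control the remaining indices and give
$$\big\|y\circ s_\infty\circ\mathbf 1_{\widehat B}-y\circ\operatorname{sgn}(\xi)\circ\mathbf 1_B\big\|_1\preccurlyeq\Lambda^{-1/12}\sigma N .$$
By Lemma 2(c), $v^\top\widehat m=\mu\{1+o_{\mathbb P}(1)\}$. By (11), $|\theta^\top\widehat m|\preccurlyeq\sigma^2b$ and $\|\widehat m\|\preccurlyeq\sqrt\sigma\,b$. Applying (2) on $\{\theta,v\}^\perp$ proves the first assertion.

Together with Theorem 1, this gives $\psi^\top(\widehat u-\widehat m-\widehat\theta)=o_{\mathbb P}(\mu)$. When $\lambda<\infty$, this difference is $o_{\mathbb P}(\tau/\sqrt n)$. The normal limit for $\widehat\theta$ in Section E.2 then gives nominal coverage. □
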